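\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\alg}[1]{\textsc{#1}}
\newcommand{\cut}{\mathbf{cut}}
\newcommand{\vol}{\mathbf{vol}}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{Connected Seed Set Inclusion in Flow-Based Clustering:\\ A Randomized Approximation Scheme\\ Parameterized by the Number of Seeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flow-based clustering methods can force seed nodes into their output, but the seeds may end up in separate islands. We study the minimum $s$-$t$ cut problem in an undirected graph with the added requirement that $k$ given seeds lie in one connected component of the output. Our main result is a randomized $(1+\delta)$-approximation whose runtime is $2^{\poly(k/\delta)}$ times a fixed polynomial in the input size. The best previous ratio we know of in general graphs was $O(\log n)$, for two seeds and no source edges, and the exact problem is W[1]-hard in $k$. The scheme extends to the seed-penalized conductance of Veldt, Klymko, and Gleich, if the locality parameter is also relaxed by a factor $1+\delta$. Its key ingredient is a linear program that samples a connected piece of an unknown cluster, with a success probability that depends only on the ratio of the cluster's boundary to a flow that it carries. We also show that with soft seed penalties the problem is strongly NP-hard for two seeds. The scheme is not strongly local, and its constants are too large for practical use.
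\end{abstract}

\section{Introduction}
Seeded graph clustering asks for a set of nodes that has a small boundary and agrees with a few nodes known to belong to a hidden target. Flow-based methods treat this task as a sequence of minimum $s$-$t$ cut problems, and they come with strong cut improvement guarantees~\cite{AL,LR,OZ,VGM}. They also tend to drop seeds whenever doing so shortens the boundary. To correct this, Veldt, Klymko, and Gleich~\cite{VKG} introduced \alg{FlowSeed}, which accepts both strict seeds, which must appear in the output, and soft seeds, which can be omitted for a penalty.

Strict inclusion removes only part of the difficulty. The cheapest way to include several distant seeds is often to draw a small island around each one. A user who marks points in one anatomical region, as in the MRI experiments of~\cite{VKG}, expects those points to be returned as parts of one object. The natural requirement is that the seeds lie in a single connected component of the output.

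This requirement cannot be expressed by adding terminal edges. It has been studied in computer vision as a \emph{connectivity prior}~\cite{NL,VKR}, and in graph algorithms as the \emph{connectivity-preserving minimum cut} problem~\cite{DX}. For two seeds and a sink in a general graph, Duan recently obtained approximation ratios of $O(\sqrt n)$ and then $O(\log n)$~\cite{Duan1,Duan2}. For $k$ seeds the exact problem is W[1]-hard~\cite{BDFGK}, so an exact algorithm is unlikely to keep $k$ out of the exponent of $n$.

\paragraph{Our Contributions}
We show that an arbitrarily small error is enough to remove $k$ from that exponent. For undirected graphs with arbitrary source and sink edges, we give a randomized $(1+\delta)$-approximation that runs in time $2^{\poly(k/\delta)}$ times a polynomial whose degree depends on neither $k$ nor $\delta$ (Theorem~\ref{thm:main}). For fixed $\delta$ this is polynomial even when the number of seeds to be connected grows as a small power of $\log n$. The number of other strict and soft seeds is unrestricted. As a consequence, the cut improvement guarantee of \alg{FlowSeed} can be achieved with connected seeds, for targets that connect those seeds, up to factors of $1+\delta$ in the conductance and in the locality parameter (Corollary~\ref{cor:pi}).

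The algorithm reduces the problem to a Steiner tree problem with ordinary additive costs. The reduction needs to know $k$, but not which $k$ nodes are to be connected. It rests on two lemmas. The first samples a connected subset of an unknown cluster with probability $2^{-O(c/\lambda)}$, where $c$ bounds the boundary of the cluster and $\lambda\le c$ is the value of a flow inside it from a known subset to a known distant region. This probability does not depend on the size of the graph or on the number of boundary edges. The second lemma combines estimates for pieces of a cluster without accumulating error across scales.

Finally, we show that the problem is strongly NP-hard for two seeds when soft seeds are present. Together with known results, this means that neither the dependence on $1/\delta$ nor the dependence on $k$ can be made polynomial unless $\mathrm{P}=\mathrm{NP}$. Our results concern approximability. The algorithm reads the whole graph, and we have not implemented it.

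\section{Background and Related Work}
Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes and nonnegative integer edge weights $w$. For disjoint sets $A,A'$, let $w(A,A')$ be the weight of the edges between them, and let $\cut(A)=w(A,V\setminus A)$. We write $d_v$ for weighted degree, $\vol(A)=\sum_{v\in A}d_v$, and $\phi(A)=\cut(A)/\min\{\vol(A),\vol(V\setminus A)\}$. The set $N[A]$ consists of $A$ and its neighbors. A nonempty set is \emph{connected} if the induced subgraph $G[A]$ is connected; edges of weight zero count for this purpose. We identify a path with its set of nodes, and we allow paths with one node.

\subsection{Seed-Penalized Conductance}
The input to \alg{FlowSeed}~\cite{VKG} consists of a seed set $R$, strict seeds $R_s\subseteq R$, penalties $p_r\ge0$, and a locality parameter $\varepsilon>0$. Define
\[
\mathcal O_\varepsilon(S)=\vol(R\cap S)-\varepsilon\vol(S\setminus R)-\sum_{r\in R\setminus S}p_rd_r .
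\]
The \emph{seed-penalized conductance} is $\pi_\varepsilon(S)=\cut(S)/\mathcal O_\varepsilon(S)$ when $R_s\subseteq S$ and $\mathcal O_\varepsilon(S)>0$, and is infinite otherwise. It is minimized by minimizing $\cut(S)-\alpha\mathcal O_\varepsilon(S)$ for several values of $\alpha$. Up to an additive constant, this expression equals $\cut(S)+\sum_{v\in S}u_v$, where
\begin{equation}\label{eq:u}
u_r=-\alpha(1+p_r)d_r\quad(r\in R),\qquad u_v=\alpha\varepsilon d_v\quad(v\notin R).
\end{equation}

\subsection{Minimum Cuts with Connectivity Constraints}
Vicente, Kolmogorov, and Rother~\cite{VKR} proposed connectivity priors to counter the shrinking bias of graph cuts. They proved that several versions are NP-hard and gave the heuristic \alg{DijkstraGC}. Their model allows connectivity to be measured in a graph other than the one carrying the weights, whereas we need every weighted edge to count as a connection. Nowozin and Lampert~\cite{NL} studied linear programming relaxations of such constraints.

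Duan and Xu~\cite{DX} considered separating two nodes from a sink while keeping them connected, and gave a Dijkstra-like algorithm for planar graphs. Their algorithm, \alg{DijkstraGC}, and the algorithm of~\cite{Duan1} all evaluate a candidate by the minimum cut that contains it. We use the same cost function. To our knowledge the $O(\log n)$ ratio of~\cite{Duan2} is the best known for this three-terminal problem in general graphs.

The version with $k$ seeds and one sink is a special case of Two-Sets Cut-Uncut. Bentert et al.~\cite{BDFGK} showed that it is fixed-parameter tractable in $k$ on planar graphs and W[1]-hard in general; see also~\cite{BFHS}. It is fixed-parameter tractable in the number of cut edges~\cite{CCHPP}, but in clustering applications that number is large.

\subsection{Related Techniques}
Several of our tools have counterparts in parameterized algorithms. The sampling lemma of Section~\ref{sec:sample} plays the role that counting and sampling important separators plays for cuts with few edges~\cite{CLL,Marx,MR}. The solid sets of Section~\ref{sec:steiner} are a weighted form of unbreakable sets~\cite{CCHPP}, a notion that Lokshtanov, Saurabh, and Surianarayanan used in their parameterized approximation scheme for minimum $k$-cut~\cite{LSS}. The proof of Lemma~\ref{lem:peel} is in the spirit of region growing~\cite{LeR}. As subroutines we use maximum flow, linear programming, and the Dreyfus--Wagner dynamic program~\cite{DW}. The last of these finds a minimum Steiner tree on $k$ terminals in time $3^k$ times a polynomial, and in its standard extension it allows nonnegative weights on both edges and nodes.

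\section{The Connected Clustering Objective}
\subsection{The Main Result}
Fix integer node weights $u_v$ of either sign, a possibly empty set $R_s$ of strict seeds, and a set $K$ of $k\ge2$ seeds that must be connected. A set $S$ is \emph{feasible} if it contains $R_s$ and one component of $G[S]$ contains $K$. Define
\[
f(S)=\cut(S)+\sum_{v\in S}u_v,\qquad \nu(S)=\cut(S)+\sum_{v\in S}\max\{u_v,0\}.
\]

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given $\delta\in(0,1]$, runs in time $2^{O((k/\delta^3)^9)}$ times a fixed polynomial in the input size and returns a feasible set $S$. With probability at least $1-2^{-n}$,
\[
f(S)\le f(T)+\delta\,\nu(T)\qquad\text{for every feasible set }T.
\]
\end{theorem}

The proof occupies Sections~\ref{sec:dijkstra}--\ref{sec:steiner}. If positive node weights are viewed as sink edges and negative ones as source edges, the $s$-$t$ cut defined by $T$ has weight $f(T)+\sum_{v\in V}\max\{-u_v,0\}\ge\nu(T)$. The theorem therefore gives a $(1+\delta)$-approximation of the minimum feasible $s$-$t$ cut. The connectivity-preserving minimum cut problem is the case $u\ge0$: delete the sink $t$, put $u_v=w(v,t)$, and keep the component containing $K$.

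\subsection{Cut Improvement Guarantee}
The error in Theorem~\ref{thm:main} does not involve the source edges. This lets us pass to the ratio objective.

\begin{corollary}\label{cor:pi}
For rational $\varepsilon$ and penalties, within the same form of time bound and with the same probability, one can find a feasible set $S$ such that
\[
\pi_\varepsilon(S)\le(1+\delta)\,\pi_{(1+\delta)\varepsilon}(T)\qquad\text{for every feasible }T.
\]
Suppose further that $T\supseteq R$ is feasible, $\vol(T)\le\vol(V)/2$, and $\vol(R)=\beta\vol(T)>0$ with $\beta<1$. If $\varepsilon\ge2\vol(R)/(\vol(V)-2\vol(R))$ and $(1+\delta)\varepsilon(1-\beta)<\beta$, then
\[
\phi(S)\le\frac{(1+\delta)\,\phi(T)}{\beta-(1+\delta)\varepsilon(1-\beta)} .
\]
\end{corollary}
\begin{proof}
Put $\delta'=\delta/3$ and $\varepsilon'=(1+\delta')\varepsilon$, and let $\pi^*$ be the minimum of $\pi_{\varepsilon'}$ over feasible sets. Since $\pi_{\varepsilon'}\le\pi_{(1+\delta)\varepsilon}$, we may assume that $\pi^*$ is finite. Apply Theorem~\ref{thm:main} with accuracy $\delta'$ to the weights~\eqref{eq:u}, after scaling the instance to be integral. For all feasible $T$ we get
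\[
\cut(S)-\alpha\mathcal O_\varepsilon(S)\le(1+\delta')\cut(T)-\alpha\mathcal O_{\varepsilon'}(T).
\]
If $\alpha>(1+\delta')\pi^*$, the right side is negative for the best $T$, and so $\pi_\varepsilon(S)<\alpha$. All positive finite values of $\pi_\varepsilon$ and $\pi_{\varepsilon'}$ lie in $[2^{-b},2^b]$ for a polynomially bounded $b$. Try every power of $1+\delta'$ in $[2^{-b-1},2^{b+2}]$ and keep the best output. If $\pi^*>0$, one trial gives $\pi_\varepsilon(S)\le(1+\delta')^2\pi^*\le(1+\delta)\pi^*$. If $\pi^*=0$, the smallest $\alpha$ gives $\pi_\varepsilon(S)=0$. Only that one trial needs to succeed.

The second claim follows as in~\cite[Theorem 1]{VKG}. From $\mathcal O_\varepsilon(S)>0$ we get $\vol(S)<(1+1/\varepsilon)\vol(R)\le\vol(V)/2$, hence $\phi(S)\le\pi_\varepsilon(S)$. Moreover $\mathcal O_{(1+\delta)\varepsilon}(T)=(\beta-(1+\delta)\varepsilon(1-\beta))\vol(T)$.
\end{proof}

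If $R_s=R$ and $K$ consists of one node from each component of $G[R]$, then all of $R$ lies in one component of the output. Deleting the other components cannot increase $\pi_\varepsilon$, so in this case $S$ itself can be taken to be connected.

\subsection{The Cost of Including a Set}
Let $F(X)=\min\{f(S):S\supseteq R_s\cup X\}$, which is computed by one minimum cut. Let $S_0$ attain $F(\emptyset)$, and define
\[
M(Y\mid X)=F(X\cup Y)-F(X),\qquad M(Y)=M(Y\mid\emptyset),\qquad m(Y)=f(S_0\cup Y)-f(S_0).
\]

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[(a)] $M(Y\mid X)$ is nonnegative, nondecreasing and subadditive in $Y$, and nonincreasing in $X$.
\item[(b)] $M(Y)\le m(Y)\le\nu(Y)$.
\item[(c)] For disjoint $A$ and $A'$, both $\psi=m$ and $\psi=\nu$ satisfy $\psi(A)+\psi(A')\le\psi(A\cup A')+2w(A,A')$.
\item[(d)] If $T\supseteq R_s$, then $f(S_0)+m(T)\le f(T)$.
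\end{enumerate}
\end{lemma}
\begin{proof}
The function $f$ is submodular. Taking the union and intersection of minimizers shows that the nondecreasing function $F$ is submodular, which gives (a). For (b), $S_0\cup Y$ is a candidate for $F(Y)$, and $\cut$ is subadditive. For (c), the difference $\psi(A)+\psi(A')-\psi(A\cup A')$ equals $2w(A,A')$ for $\nu$ and $2w(A\setminus S_0,A'\setminus S_0)$ for $m$. For (d), $f(S_0\cup T)\le f(T)+f(S_0)-f(S_0\cap T)\le f(T)$.
\end{proof}

By (c) and nonnegativity, passing from a set to one of its components increases neither $m$ nor $\nu$. Our task is to find a connected set $Y\supseteq K$ with small $M(Y)$ and to return a set attaining $F(Y)$.

\section{A Flow-Based Shortest Path Procedure}\label{sec:dijkstra}
A long path inside a good cluster can cost much less than the sum of the costs of its nodes. We therefore modify Dijkstra's algorithm so that it relaxes whole paths, taken from maximum flows. This gives a constant-factor approximation for two seeds and a list of paths that will start the sampling procedure.

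\subsection{The Procedure}
For sets $U$ and $D$, let $\mathcal P(U,D)$ consist of the one-node paths in $U\setminus D$, together with a decomposition into at most $|E|$ paths of a maximum flow from $U\cap D$ to $V\setminus(U\cup D)$ in the graph $G-(U\setminus D)$ with capacities $w$. We shorten these paths so that only the first node lies in $U$ and only the last lies outside $D$.

\begin{algorithm}[h]
\caption{Labels from a root $z$}\label{alg:labels}
\begin{algorithmic}
\STATE $D_0\leftarrow\emptyset$, $r_0\leftarrow0$, and $\rho_z(v)\leftarrow\infty$ for all $v$
\FOR{$j=0,\dots,n-1$}
\FORALL{$i\le j$ and $P\in\mathcal P(\{z\}\cup N[D_i],\,D_j)$}
\STATE add $P$ to the list $\mathcal L$, and let $v$ be its last node
\STATE $\rho_z(v)\leftarrow\min\{\rho_z(v),\ \max\{r_j,\ r_i+M(P)\}\}$
\ENDFOR
\STATE choose $v\notin D_j$ with the smallest label
\STATE $D_{j+1}\leftarrow D_j\cup\{v\}$, $r_{j+1}\leftarrow\rho_z(v)$
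\ENDFOR
\end{algorithmic}
\end{algorithm}

We run Algorithm~\ref{alg:labels} from every root and collect all paths in one list $\mathcal L$. This takes polynomial time. The final labels are finite because $G$ is connected, and $r_0\le r_1\le\dots\le r_n$. With each label we store a connected set $Y(z,v)$ containing $z$ and $v$, with $M(Y(z,v))\le\rho_z(v)$. When $P$ improves the label of $v$, this set becomes $P$ if $P$ starts at $z$. Otherwise it becomes $P\cup Y(z,y)$, where $y\in D_i$ and $P$ starts in $N[y]$.

Put $\rho_z^-(z)=0$, and $\rho_z^-(v)=\min_{y\in N[v]}\rho_z(y)$ for $v\ne z$. The next lemma says that every set either contains an expensive listed path or can be cut cheaply within a prescribed range of labels.

\begin{lemma}\label{lem:band}
Let $r,\tau\ge0$ and let $h$ be a positive integer. Suppose $B$ contains no path $P\in\mathcal L$ with $M(P)>\tau$. Then for every root $z$ there is a set $Z$ with
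\[
B\cap\{\rho_z^-\le r\}\subseteq Z\subseteq B\cap\{\rho_z\le r+h\tau\},\qquad w(Z,B\setminus Z)\le\cut(B)/h .
\]
\end{lemma}
\begin{proof}
Define the level of an edge to be the smaller of the labels of its endpoints. Among the $h$ intervals $(r+(l-1)\tau,\,r+l\tau]$, choose one, say $(a,a+\tau]$, such that the boundary edges of $B$ with level in this interval weigh at most $\cut(B)/h$. Write $\{\rho_z\le a\}=D_i$ and $\{\rho_z\le a+\tau\}=D_j$, and let $U=\{z\}\cup N[D_i]=\{\rho_z^-\le a\}$. If $D_j=V$, take $Z=B$.

Otherwise consider $P\in\mathcal P(U,D_j)$. Its last node has final label above $a+\tau$, while $r_j\le a+\tau$ and $r_i\le a$. The update rule therefore implies $M(P)>\tau$, so $P\not\subseteq B$. In particular $B$ avoids $U\setminus D_j$.

Every edge of a flow path has an endpoint in $D_j$ and an endpoint outside $U$, so its level lies in $(a,a+\tau]$. A flow path that meets $B$ must use a boundary edge of $B$. Hence the paths meeting $B$ carry at most $\cut(B)/h$ units in total. Removing them frees all of $G[B]$, and we could replace them by any flow in $G[B]$ from $B\cap U$ to $B\setminus D_j$. Since the original flow was maximum, every such flow has value at most $\cut(B)/h$. A minimum cut in $G[B]$ gives $Z$.
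\end{proof}

\subsection{Combining Estimates Across Scales}
Splitting a cluster recursively would lose a factor at every level of the recursion. The following lemma avoids this loss by removing one piece at a time from one end. We will use it twice.

Suppose each node $v$ has numbers $\lo(v)$ and $\hi(v)$ such that
\begin{equation}\label{eq:adj}
\lo(v)\le\hi(v')\qquad\text{whenever }v'\in N[v].
\end{equation}
For nonempty $A$, let $\lo(A)=\min_{v\in A}\lo(v)$, $\hi(A)=\max_{v\in A}\hi(v)$, and $\spn(A)=\hi(A)-\lo(A)$.

\begin{lemma}\label{lem:peel}
Let $\kappa>0$ and $0<\eta\le1/4$. Let $\psi$ be a nonnegative set function with $\psi(A)+\psi(A')\le\psi(A\cup A')+\kappa\,w(A,A')$ for disjoint $A,A'$. Suppose that for every connected $A$ and every $r\ge\lo(A)$ there is a set $Z$ with
\[
A\cap\{\lo\le r\}\subseteq Z\subseteq A\cap\{\hi\le r+(1-3\eta)\psi(A)\},\qquad \kappa\,w(Z,A\setminus Z)\le\tfrac12\eta^2\psi(A).
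\]
Then $\spn(B)\le\psi(B)$ for every connected $B$.
\end{lemma}
\begin{proof}
Let $B$ be a counterexample with the fewest nodes. Choose $x,y\in B$ with $\lo(x)=\lo(B)$ and $\hi(y)=\hi(B)$. Call $A\subset B$ a \emph{split} if $x\in A$, $y\notin A$, and both $A$ and $B\setminus A$ are connected. Write $\ell(A)=\kappa\,w(A,B\setminus A)$. For a split, minimality gives
\[
\spn(A)+\spn(B\setminus A)\le\psi(B)+\ell(A)<\spn(B)+\ell(A),
\]
which rearranges to
\begin{equation}\label{eq:overlap}
\hi(A)<\lo(B\setminus A)+\ell(A).
\end{equation}
Call a split \emph{light} if $\ell(A)\le\eta\spn(A)$. Let $A$ be a light split of smallest span, or let $A=B$ if there is no light split. Put $g=\spn(A)$. We claim that
\begin{equation}\label{eq:slack}
(1+\eta)g\le\psi(A).
\end{equation}

\paragraph{Proof of the Claim.} Suppose it fails, so that $g>0$. Apply the hypothesis to $A$ with $r=\lo(B)+\eta g$, and put $r'=r+(1-3\eta)\psi(A)$. Since $(1-3\eta)(1+\eta)\le1-2\eta$, we have
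\[
r'<\hi(A)-\eta g,\qquad \kappa\,w(Z,A\setminus Z)\le\eta^2g .
\]
If $A\ne B$, then~\eqref{eq:overlap} gives $\lo(B\setminus A)>r'$, so by~\eqref{eq:adj} no edge joins $Z$ to $B\setminus A$. Also $x\in Z$ and $y\notin Z$. Thus the edges between $Z$ and $A\setminus Z$ separate $x$ from $y$ in the connected graph $G[B]$. An inclusion-minimal separating subset of them is the edge set between a split $A'$ and $B\setminus A'$, and $\ell(A')\le\eta^2g$.

Take one edge of this subset, with endpoints $v\in Z$ and $v'\in A\setminus Z$. Then $r<\lo(v')\le\hi(v)\le r'$, so both endpoints have $\hi>r$ and $\lo\le r'$. One of them lies in $A'$, so $\spn(A')>\eta g$ and $A'$ is light. The other lies in $B\setminus A'$, so~\eqref{eq:overlap} gives $\hi(A')<r'+\eta^2g<\hi(A)$. This contradicts the choice of $A$.

\paragraph{Removing the Piece.} If $A=B$, then~\eqref{eq:slack} contradicts the choice of $B$. Otherwise an edge joins $A$ to $B\setminus A$, so $\lo(B\setminus A)\le\hi(A)$. By minimality and~\eqref{eq:slack},
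\[
\spn(B)\le g+\psi(B\setminus A)\le g+\psi(B)-\psi(A)+\eta g\le\psi(B),
\]
which is again a contradiction.
\end{proof}

\begin{theorem}\label{thm:const}
If $B$ is connected and $z,v\in B$, then $\rho_z(v)\le256\,\nu(B)$.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:peel} with $\lo=\rho_z^-$, $\hi=\rho_z$, $\psi=256\nu$, $\kappa=512$, and $\eta=1/4$. Every path $P\subseteq A$ has $M(P)\le M(A)\le\nu(A)$, so Lemma~\ref{lem:band} with $\tau=\nu(A)$ and $h=64$ supplies the required set $Z$. Finally, $\lo(B)=0$.
\end{proof}

For the three-terminal problem, where $M=F$ and $f=\nu$, this is already a deterministic polynomial-time $256$-approximation.

\section{Sampling Inside an Unknown Cluster}\label{sec:sample}
To improve the constant we will repeatedly guess an expensive piece of the target and force it into the solution, which makes the remaining pieces cheaper. Guessing each piece from a list would cost a polynomial factor per guess, and would put $k$ and $\delta$ in the exponent of $n$. In this section we show that, once one piece is known, further guesses can be made with a probability independent of $n$.

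Fix nonempty nested sets $V_0\subseteq V_1\subseteq\dots\subseteq V_h\subseteq V$ and a rational $c>0$, where $h=4L$ for a positive integer $L$. Put $\lambda=c/L$. A \emph{crossing of index $i$}, for $1\le i\le h$, is a connected set that meets both $N[V_{i-1}]$ and $V\setminus V_i$. A set $B$ is \emph{thick} if $V_0\subseteq B$, $\cut(B)\le c$, and $G[B]$ carries a flow of value $\lambda$ from $V_0$ to $B\setminus V_h$.

\begin{lemma}\label{lem:sample}
In time polynomial in $L$ and the input size, one can either certify that no set is thick, or compute a probability distribution on polynomially many crossings $Q$ such that
\[
\Pr[Q\subseteq B]\ge\tfrac14\,8^{-L}\qquad\text{for every thick set }B.
\]
\end{lemma}
\begin{proof}
We set up a bilinear game between two polytopes. A point of $\mathcal A$ is a fractional thick set. It consists of a vector $\xi\in[0,1]^V$ with $\xi=1$ on $V_0$, and a flow $g$ of value $\lambda$ from $V_0$ to $V\setminus V_h$, such that
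\[
\sum_{xy\in E}w_{xy}|\xi_x-\xi_y|\le c,\qquad |g_{xy}|\le w_{xy}\min\{\xi_x,\xi_y\}\quad\text{for all }xy\in E.
\]
The indicator vector of a thick set, with its flow, belongs to $\mathcal A$. So if $\mathcal A$ is empty, no set is thick. Assume it is nonempty.

A point of $\mathcal S$ consists of supplies $s_1,\dots,s_h\in\mathbb R_{\ge0}^V$ of total mass at most $4c\,8^L$, together with two flows for each $i$. One routes the supply $s_i$ to $N[V_{i-1}]$, and the other routes $s_i$ to $V\setminus V_i$. Supply that is already in the destination set need not move. The $2h$ flows together may place a load of at most $w_e$ on each edge $e$. The payoff is $\sum_i\sum_v s_i(v)\xi_v$.

We first show that every $(\xi,g)\in\mathcal A$ has a response in $\mathcal S$ with payoff at least $2c$. Decompose $g$ into simple paths, discarding cycles.

\paragraph{Half of the Flow Avoids Small Values.} Let $\theta=8^{-L}$, and let $b$ be the total value of the paths that visit a node with $\xi<\theta$. These paths start at $\xi=1$. For $t\in[\theta,1)$, each of them therefore uses a boundary edge of the set $\{\xi>t\}$, and such an edge $e$ carries at most $t\,w_e$ units. Hence $\cut(\{\xi>t\})\ge b/t$, and
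\[
c\ge\sum_{xy\in E}w_{xy}|\xi_x-\xi_y|=\int_0^1\cut(\{\xi>t\})\,dt\ge b\ln(1/\theta)\ge2bL .
\]
So $b\le\lambda/2$. Discard these paths. The remaining paths have total value at least $\lambda/2$, and $\xi\ge\theta$ on all their nodes.

\paragraph{Constructing the Response.} Consider a remaining path of value $a$. For $0\le i\le h$, let $x_i$ be its first node outside $V_i$. The segment from $x_{i-1}$ to $x_i$, possibly a single node, starts in $N[V_{i-1}]$ and ends outside $V_i$. These $h$ segments are edge-disjoint. In the $i$th segment choose a node $v$ with the largest value of $\xi$. Add $a/\xi_v$ to $s_i(v)$, and route this amount along the segment to each of its two ends.

A path through the edge $xy$ contributes at most $a/\min\{\xi_x,\xi_y\}$ to its load. The total load is thus at most $|g_{xy}|/\min\{\xi_x,\xi_y\}\le w_{xy}$. The total supply is at most $h\lambda/\theta=4c\,8^L$, and the payoff is at least $h\lambda/2=2c$.

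\paragraph{From the Game to a Distribution.} By the minimax theorem, a single point of $\mathcal S$ has payoff at least $2c$ against all of $\mathcal A$. Both polytopes have linear descriptions of polynomial size, with auxiliary variables for absolute values. Dualizing the minimization over $\mathcal A$ gives one linear program that finds such a point.

Decompose its flows into paths. For each $i$ and $v$, the paths from $v$ in the two flows have the same total value $s_i(v)$. Match them up greedily, splitting values as needed. The union of two matched paths is a crossing of index $i$, which we mark at $v$ and weight by their common value. We obtain polynomially many crossings of total weight at most $4c\,8^L$.

Let $B$ be thick. The crossings marked in $B$ weigh at least $2c$. Each of them that is not contained in $B$ sends its flow through a boundary edge of $B$, so those weigh at most $\cut(B)\le c$. The crossings inside $B$ therefore weigh at least $c$, and sampling in proportion to weight proves the lemma.
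\end{proof}

\section{The Reduction to Steiner Tree}\label{sec:steiner}
\subsection{Hubs}
A \emph{hub} consists of a center $z$, a set $X$, and for each node $v$ a connected set $Y_v$ containing $z$ and $v$. Its \emph{price} is $M(X)$, and its \emph{distance} to $v$ is $M(Y_v\mid X)$. The price is paid once, however many nodes are attached to the hub. A hub \emph{serves} a set $D$ with radius $\varrho$ if its price is at most $M(D)$ and its distance to every node of $D$ is at most $\varrho$.

Suppose we have $z$, $X$, and connected sets $Y_x\ni z,x$ for the nodes $x$ of some set $W$. Their \emph{completion} is the hub that assigns to each node $v$ the cheapest, under $M(\cdot\mid X)$, of the following sets: $Y(z,v)$; the set $Y_v$, if $v\in W$; and the sets $Y_x\cup Y(y,v)$ for $x\in W$ and $xy\in E$.

\begin{lemma}\label{lem:complete}
Let $D$ be connected and $\emptyset\ne Z\subseteq D\cap W$. If $M(Y_x\mid X)\le\varrho$ for all $x\in Z$, then the completion has distance at most $\varrho+256\,\nu(D\setminus Z)$ to every node of $D$.
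\end{lemma}
\begin{proof}
For $v\in D\setminus Z$, the component of $G[D\setminus Z]$ containing $v$ has a node $y$ adjacent to some $x\in Z$. By Theorem~\ref{thm:const}, $M(Y(y,v)\mid X)\le\rho_y(v)\le256\,\nu(D\setminus Z)$.
\end{proof}

Fix an integer $J\ge4$. Algorithm~\ref{alg:grow} builds hubs from a starting path $A\in\mathcal L$ and a scale $c$.

\begin{algorithm}[h]
\caption{\alg{Grow}$(A,c)$}\label{alg:grow}
\begin{algorithmic}
\STATE $L\leftarrow J^4$, $h\leftarrow4L$, $\tau\leftarrow c/J^5$; choose a center $z\in A$
\STATE $X\leftarrow A$; $V_0,\dots,V_h\leftarrow A$; $Y_v\leftarrow A$ for $v\in A$
\WHILE{fewer than $J^5$ draws have been made}
\STATE record the completion of $z$, $X$, $(Y_v)_{v\in V_h}$
\STATE apply Lemma~\ref{lem:sample}, and stop if it certifies that no set is thick
\IF{some crossing $Q$ in the support, of index $i$, has $M(Q\mid X)\le\tau$}
\STATE choose $y\in V_{i-1}$ such that $Q$ meets $N[y]$
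\STATE $Y_v\leftarrow Y_y\cup Q$ for $v\in Q\setminus V_i$; then add $Q$ to $V_i,\dots,V_h$
\ELSE
\STATE draw $Q$ from the distribution and set $X\leftarrow X\cup Q$
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Each iteration enlarges some $V_i$ or makes a draw, so there are $O(hn+J^5)$ iterations. By Lemma~\ref{lem:basic}(a), the algorithm maintains the following invariant: for $v\in V_i$, the set $Y_v$ is connected, contains $z$ and $v$, and satisfies $M(Y_v\mid X)\le i\tau$.

Call a set $B$ \emph{$\sigma$-solid} if every $Z\subseteq B$ with $w(Z,B\setminus Z)\le\sigma/J$ satisfies $\min\{\nu(Z),\nu(B\setminus Z)\}\le\sigma$.

\begin{lemma}\label{lem:grow}
Let $B$ be connected and $(c/J^3)$-solid, with $\nu(B)\le c$. Let $A\in\mathcal L$ satisfy $A\subseteq B$ and $M(A)>c/J^3$. With probability at least $q=(\frac14\,8^{-J^4})^{J^5}$, \alg{Grow}$(A,c)$ records a hub that serves $B$ with radius $260\,c/J$.
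\end{lemma}
\begin{proof}
Each draw increases $M(X)$ by more than $\tau$. While $X\subseteq B$ we have $M(X)\le M(B)\le c$, so fewer than $J^5$ draws have been made. While $B$ is also thick, the algorithm does not stop, and its next draw lies in $B$ with conditional probability at least $\frac14\,8^{-L}$. Thus, with probability at least $q$, some iteration begins with $X\subseteq B$ and with $B$ not thick.

At that time a minimum cut in $G[B]$ gives a set $Z$ with $A\subseteq Z\subseteq B\cap V_h$ and $w(Z,B\setminus Z)<c/J^4$. Since $\nu(Z)\ge M(Z)\ge M(A)>c/J^3$, solidity gives $\nu(B\setminus Z)\le c/J^3$. By Lemma~\ref{lem:complete}, the recorded hub has distance at most $h\tau+256c/J^3\le260c/J$ to all nodes of $B$. Its price is $M(X)\le M(B)$.
\end{proof}

Solid sets without an expensive listed path need no sampling. The \emph{basic hub} at $z$ is the completion of $z$, $X=\emptyset$, and $(Y(z,x))_{x\in V}$.

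\begin{lemma}\label{lem:basichub}
Let $D$ be connected and $(c/J)$-solid, with $\nu(D)\le c$. If $D$ contains no $P\in\mathcal L$ with $M(P)>c/J^3$, then the basic hub at any $z\in D$ serves $D$ with radius $513\,c/J$.
\end{lemma}
\begin{proof}
Put $\sigma=c/J$, and apply Lemma~\ref{lem:band} with $r=256\sigma$, $\tau=c/J^3$, and $h=J^2$. The resulting set $Z$ contains $z$, has labels $\rho_z\le257\sigma$, and satisfies $w(Z,D\setminus Z)\le\sigma/J$.

Suppose $Z\ne D$. The component of $G[Z]$ containing $z$ has a node $x$ adjacent to some $v\in D\setminus Z$, and $\rho_z(x)\ge\rho_z^-(v)>256\sigma$. Theorem~\ref{thm:const} implies $\nu(Z)>\sigma$, so $\nu(D\setminus Z)\le\sigma$ by solidity. This last bound also holds if $Z=D$. Now apply Lemma~\ref{lem:complete}.
\end{proof}

\subsection{One Family of Hubs for All Clusters}
The next theorem says that, up to a small error, every cluster is assembled from pieces served by one precomputed family.

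\begin{theorem}\label{thm:cells}
Given $\gamma\in(0,1]$, a randomized algorithm computes a family of hubs in time $2^{O(\gamma^{-9})}$ times a fixed polynomial in the input size. With probability at least $1-2^{-n}$, every set $T\subseteq V$ has a partition into connected cells such that
\begin{enumerate}
\item[(i)] the edges between different cells have total weight at most $\gamma\nu(T)$, and
\item[(ii)] each cell is served with radius $\gamma\nu(T)$ by a hub in the family.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $J=\lceil4104/\gamma\rceil$. Let $\mathcal C$ be the set of powers of two between $1$ and $8(\sum_ew_e+\sum_v|u_v|)$. The family consists of all basic hubs and of the hubs recorded in $\lceil(2n+|\mathcal C|)/q\rceil$ independent runs of \alg{Grow}$(A,c)$, for each $A\in\mathcal L$ and $c\in\mathcal C$. Since $1/q=2^{O(J^9)}$, the time bound holds. There are at most $2^n|\mathcal C|$ pairs $(B,c)$ to which Lemma~\ref{lem:grow} applies. By a union bound, with probability at least $1-2^{-n}$ the family contains a hub as in that lemma for every such pair. Assume that it does.

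\paragraph{Partitioning into Solid Sets.} We claim that for $\sigma>0$, any set $B$ can be partitioned into connected $\sigma$-solid parts with weight at most $2\nu(B)/J$ between parts. Starting from $B$, split any part that is not $\sigma$-solid along a set $Z$ that violates the definition. After $j\ge1$ splits there are $j+1$ parts, each with $\nu>\sigma$. Lemma~\ref{lem:basic}(c) gives
\[
(j+1)\sigma<\nu(B)+2j\sigma/J\le\nu(B)+j\sigma/2 .
\]
Hence $j<2\nu(B)/\sigma$, and the weight cut is at most $2\nu(B)/J$.

Finally replace each part $B'$ by its components. A component $D$ is still $\sigma$-solid, because for $Z\subseteq D$ we have $w(Z,B'\setminus Z)=w(Z,D\setminus Z)$ and $\nu(B'\setminus Z)\ge\nu(D\setminus Z)$. This proves the claim. By Lemma~\ref{lem:basic}(c), the values of $\nu$ on the parts sum to at most $2\nu(B)$.

\paragraph{Two Rounds of Partitioning.} If $\nu(T)=0$, take the components of $T$ as cells. Basic hubs serve them with radius zero, by Theorem~\ref{thm:const}. Otherwise choose $c\in\mathcal C$ with $4\nu(T)\le c<8\nu(T)$, and partition $T$ into connected $(c/J^3)$-solid parts.

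A part containing a path $A\in\mathcal L$ with $M(A)>c/J^3$ becomes a cell, and it is served as in Lemma~\ref{lem:grow}. Partition each other part again, into connected $(c/J)$-solid cells. These cells have $\nu\le4\nu(T)\le c$ and contain no such path, so Lemma~\ref{lem:basichub} applies to them. The total weight between cells is at most $2\nu(T)/J+4\nu(T)/J\le\gamma\nu(T)$. Every radius is at most $513c/J\le\gamma\nu(T)$.
\end{proof}

\subsection{The Steiner Tree Instance}
Fix $\delta\in(0,1]$ and compute the hubs of Theorem~\ref{thm:cells} with $\gamma=\delta^3/(1152k)$. Form a complete bipartite graph $H$. On one side are the hubs, each with node weight equal to its price. On the other side are the \emph{ports}, one for each node and one for each edge of $G$, with node weight zero. The edge from a hub to the port $v\in V$ has length equal to the hub's distance to $v$. The edge to the port $xy\in E$ has length equal to the smaller of its distances to $x$ and to $y$. The cost of a subgraph of $H$ is the sum of its node weights and edge lengths.

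A cluster may have many cells, and paying the radius at each of them could be too expensive. The next lemma handles a whole chain of cells at once.

\begin{lemma}\label{lem:chain}
Assume the conclusion of Theorem~\ref{thm:cells}. If two edges $e,e'\in E$ each have an endpoint in a connected set $B$, then $H$ has a path from $e$ to $e'$ of cost at most $m(B)+\delta\nu(B)$.
\end{lemma}
\begin{proof}
For $v\in V$, let $\lo(v)$ and $\hi(v)$ be the smallest and largest shortest-path costs in $H$ from $e$ to an edge incident to $v$. Then~\eqref{eq:adj} holds. If a hub serves $D$ with radius $\varrho$, any two edges touching $D$ can be joined through that hub, so $\spn(D)\le M(D)+2\varrho$.

We apply Lemma~\ref{lem:peel} with $\psi=m+\delta\nu$, $\kappa=4$, and $\eta=\delta/12$. Given $A$ and $r$, partition $A$ by Theorem~\ref{thm:cells}, and let $Z$ be the union of the cells that have a node with $\lo\le r$. Then $\hi\le r+m(A)+2\gamma\nu(A)$ on $Z$. Since $\delta\nu\le\psi\le2\nu$, we have
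\begin{align*}
m(A)+2\gamma\nu(A)&\le\psi(A)-\tfrac\delta2\nu(A)\le(1-3\eta)\psi(A),\\
4\,w(Z,A\setminus Z)&\le4\gamma\nu(A)\le\tfrac{\delta^3}{288}\nu(A)\le\tfrac12\eta^2\psi(A).
\end{align*}
Thus $\spn(B)\le\psi(B)$. As $\lo(B)=0$, the cost from $e$ to $e'$ is at most $\hi(B)\le\psi(B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute a minimum-cost Steiner tree of $H$ for the ports in $K$, and let $\Gamma$ be its cost. Each edge of the tree joins a hub to a port, and its length is $M(Y_v\mid X)$ for one of the sets $Y_v$ of that hub. Let $Y$ be the union of these sets, and return a set $S$ attaining $F(Y)$.

\paragraph{The Output Is Feasible and Cheap.} Sets $Y_v$ chosen at the same hub share its center. Sets chosen at the same port share a node or contain adjacent nodes. So $Y$ is connected. It contains $K$, because $k\ge2$ and each terminal is therefore incident to a tree edge. Hence $S$ is feasible. By subadditivity, the union of the sets chosen at one hub has $M$-value at most its price plus the lengths of its tree edges. Summing over hubs gives $M(Y)\le\Gamma$, so $f(S)\le f(S_0)+\Gamma$.

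\paragraph{Bounding the Steiner Tree.} Assume the conclusion of Theorem~\ref{thm:cells}, and let $\psi=m+\delta\nu$. Let $T$ be feasible, and let $B$ be the component of $G[T]$ containing $K$. Partition $B$ into cells, each served with radius $\varrho=\gamma\nu(B)$. Contract the cells and take an inclusion-minimal tree that connects the cells meeting $K$. Call a cell of this tree \emph{special} if it meets $K$ or has degree at least three. There are fewer than $2k$ special cells, and they divide the tree into fewer than $2k$ paths.

For each special cell $D$, buy a hub that serves it, at price at most $M(D)\le\psi(D)$. Attach each seed in $K$ to the hub of its cell, at cost at most $\varrho$. Now consider a path between two special cells. Let $e$ and $e'$ be its first and last edges, viewed as edges of $G$, and let $I$ be the union of its interior cells. Attach $e$ and $e'$ to the hubs at the two ends, at cost at most $2\varrho$. If $I$ is empty, then $e=e'$. Otherwise $I$ is connected, and Lemma~\ref{lem:chain} joins $e$ to $e'$ at cost at most $\psi(I)$.

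The resulting subgraph of $H$ connects $K$. The special cells and the sets $I$ are disjoint unions of cells. By Lemma~\ref{lem:basic}(c) and $\psi\ge0$, their values of $\psi$ sum to at most $\psi(B)+4\gamma\nu(B)$. Therefore
\[
\Gamma\le\psi(B)+(4+5k)\gamma\nu(B)\le m(B)+2\delta\nu(B)\le m(T)+2\delta\nu(T).
\]
Lemma~\ref{lem:basic}(d) now gives $f(S)\le f(T)+2\delta\nu(T)$. Replacing $\delta$ by $\delta/2$ proves the guarantee. Since $1/\gamma=O(k/\delta^3)$, building $H$ and running the Dreyfus--Wagner algorithm take the stated time.
\end{proof}

\section{Limits on Further Improvement}
Three restrictions in Theorem~\ref{thm:main} are necessary under standard assumptions. First, the error cannot be removed while keeping $k$ out of the exponent of $n$, unless $\mathrm{FPT}=\mathrm{W[1]}$~\cite{BDFGK}. Second, the case $w=0$, $u\ge0$ is node-weighted Steiner tree, which is as hard to approximate as set cover~\cite{KR}. So no constant ratio is possible in time polynomial in both $k$ and the input size unless $\mathrm P=\mathrm{NP}$~\cite{DS}. Third, the dependence on $1/\delta$ cannot be polynomial, as we now show.

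\begin{theorem}\label{thm:hard}
Minimizing $f$ over feasible sets is NP-hard for $k=2$, with polynomially bounded positive edge weights and polynomially bounded node weights of both signs. Minimizing $\pi_\varepsilon$ over feasible sets is NP-hard in unweighted graphs with $K=R_s$ of size two, when soft seeds are allowed and $\varepsilon$ is part of the input.
\end{theorem}
\begin{proof}
We reduce from vertex cover on a graph with vertices $1,\dots,n'$ and edges $e_1,\dots,e_b$. For $0\le j\le b$, create a \emph{junction} with nodes $a_j$ and $x_{j,1},\dots,x_{j,n'}$. For $1\le j\le b$, create a \emph{stage} that has, for each endpoint $v$ of $e_j$, a gate $g_{j,v}$ and nodes $y_{j,v,1},\dots,y_{j,v,n'}$. Let $K=R_s=\{a_0,a_b\}$. We use the name of a node for its $0/1$ membership in $S$.

Put $\ell=n'+1$. The objective is $\sum_ix_{b,i}+\sum_jE_j$, where
\[
E_j=\ell^2\sum_{v\in e_j}g_{j,v}+\ell\sum_ix_{j-1,i}\Bigl(1-\sum_{v\in e_j}y_{j,v,i}\Bigr),
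\]
plus a penalty of $2b\ell^2+\ell$ for each violated implication among
\[
y_{j,v,i}\Rightarrow g_{j,v},\quad y_{j,v,i}\Rightarrow x_{j,i},\quad g_{j,v}\Rightarrow x_{j,v},\quad g_{j,v}\Rightarrow a_{j-1},\quad g_{j,v}\Rightarrow a_j .
\]
A violation of $x\Rightarrow y$ has indicator $x-xy$, so every quadratic term has a negative coefficient. Since $-2xy=|x-y|-x-y$, twice the objective has the form $f$, with one edge for each quadratic term. These edges lie within a stage or join a stage to a neighboring junction. Thus a feasible set meets every stage.

\paragraph{Correctness.} Suppose a feasible set has objective at most $b\ell^2+n'$. Since $E_j\ge-n'\ell$, it violates no implication, so it contains a gate of every stage. A stage with two gates has $E_j\ge2\ell^2-n'\ell=\ell^2+\ell$. A stage with the single gate $g_{j,v}$ has $E_j=\ell^2+\ell\sum_ix_{j-1,i}(1-y_{j,v,i})$. Hence each stage has exactly one gate $g_{j,v}$, with $x_{j,v}=1$ and $x_{j-1,i}\le y_{j,v,i}\le x_{j,i}$ for all $i$. It follows that $C=\{i:x_{b,i}=1\}$ is a vertex cover and that the objective is $b\ell^2+|C|$.

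Conversely, given a cover $C$, take all $a_j$ and all $x_{j,i}$ with $i\in C$. In each stage take one gate $g_{j,v}$ with $v\in C$ and the nodes $y_{j,v,i}$ with $i\in C$. This set is feasible and has objective $b\ell^2+|C|$. This proves the first statement.

\paragraph{Seed-Penalized Conductance.} Join each node $v$ with $u_v<0$ to a new node $v^*$ by an edge of weight $-u_v$. Join each node with $u_v>0$ to one new node $t$ by an edge of weight $u_v$. Replace each edge $e$ by $w_e$ parallel paths of length two, and let $\Lambda$ be the volume of the resulting unweighted graph. Attach $\Lambda^3$ leaves to $t$. Let $R$ consist of $K$ and the nodes $v^*$, each of the latter with penalty $\Lambda$, and set $\varepsilon=\Lambda^{-2}$.

A set with finite score contains $R$ and omits $t$, and an optimal one omits the leaves. Such sets have $\cut\le\Lambda/2$ and $\vol(R)-1/\Lambda\le\mathcal O_\varepsilon\le\vol(R)$, so among them a smaller cut always means a smaller score. The nodes $v^*$ create no new connection between original nodes. With the subdivision nodes chosen optimally, the cut equals $f$ plus a constant. A feasible minimizer of $\pi_\varepsilon$ therefore yields a feasible minimizer of $f$.
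\end{proof}

On the instances of the first statement, an inverse-polynomial $\delta$ makes the guarantee of Theorem~\ref{thm:main} exact. A runtime polynomial in $1/\delta$ would thus imply $\mathrm P=\mathrm{NP}$, or $\mathrm{RP}=\mathrm{NP}$ for a randomized algorithm.

\paragraph{Locality.} The runtime of \alg{FlowSeed} is polynomial in $\vol(R)$ and $1/\varepsilon$. No such bound is possible with connected seeds when the graph is accessed by degree and neighbor queries. Take two complete binary trees of depth $d$, let $R=K$ be their roots, and join a random leaf of one tree to a random leaf of the other. For $\varepsilon=1/(2d)$, the path between the roots has finite score and $\vol(R)/\varepsilon=8d$. Every feasible set contains the added edge, and locating that edge takes $\Omega(2^d)$ queries in expectation.

\section{Conclusions and Future Work}
In an undirected graph, a minimum $s$-$t$ cut that connects $k$ seeds can be approximated to any accuracy by a randomized algorithm, at a cost that multiplies a fixed polynomial by a function of $k$ and the accuracy alone. We have not optimized this function. It would be interesting to know whether it can be reduced to $2^{O(k)}$ for fixed $\delta$, which would match the Steiner tree algorithm and allow $O(\log n)$ seeds in polynomial time. Our hardness proof uses source edges, so it does not address the exact complexity of the problem without them. On the practical side, Algorithm~\ref{alg:labels} needs only maximum flows on closely related networks, and the warm-start techniques of~\cite{VKG} may make a version of it usable for segmentation.

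\begin{thebibliography}{99}\small
\bibitem{AL} R. Andersen and K. Lang. An algorithm for improving graph partitions. In \emph{SODA}, 2008.
\bibitem{BDFGK} M. Bentert, P. G. Drange, F. V. Fomin, P. A. Golovach, and T. Korhonen. Two-sets cut-uncut on planar graphs. In \emph{ICALP}, 2024.
\bibitem{BFHS} M. Bentert, F. V. Fomin, F. Hauser, and S. Saurabh. The parameterized complexity landscape of two-sets cut-uncut. arXiv:2408.13543, 2024.
\bibitem{CLL} J. Chen, Y. Liu, and S. Lu. An improved parameterized algorithm for the minimum node multiway cut problem. \emph{Algorithmica}, 55, 2009.
\bibitem{CCHPP} R. Chitnis, M. Cygan, M. Hajiaghayi, M. Pilipczuk, and M. Pilipczuk. Designing FPT algorithms for cut problems using randomized contractions. \emph{SIAM J. Comput.}, 45, 2016.
\bibitem{DS} I. Dinur and D. Steurer. Analytical approach to parallel repetition. In \emph{STOC}, 2014.
\bibitem{DW} S. E. Dreyfus and R. A. Wagner. The Steiner problem in graphs. \emph{Networks}, 1, 1971.
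\bibitem{Duan1} Q. Duan. A polynomial-time $O(\sqrt n)$-approximation for undirected three-terminal reachability-preserving minimum edge cut. arXiv:2606.11483, 2026.
\bibitem{Duan2} Q. Duan. An $O(\log n)$-approximation for three-terminal reachability-preserving minimum edge cut. arXiv:2607.20114, 2026.
\bibitem{DX} Q. Duan and J. Xu. On the connectivity preserving minimum cut problem. \emph{J. Comput. Syst. Sci.}, 80, 2014. arXiv:1309.6689.
\bibitem{KR} P. Klein and R. Ravi. A nearly best-possible approximation algorithm for node-weighted Steiner trees. \emph{J. Algorithms}, 19, 1995.
\bibitem{LR} K. Lang and S. Rao. A flow-based method for improving the expansion or conductance of graph cuts. In \emph{IPCO}, 2004.
\bibitem{LeR} T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J. ACM}, 46, 1999.
\bibitem{LSS} D. Lokshtanov, S. Saurabh, and V. Surianarayanan. A parameterized approximation scheme for min $k$-cut. In \emph{FOCS}, 2020.
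\bibitem{Marx} D. Marx. Parameterized graph separation problems. \emph{Theoret. Comput. Sci.}, 351, 2006.
\bibitem{MR} D. Marx and I. Razgon. Fixed-parameter tractability of multicut parameterized by the size of the cutset. \emph{SIAM J. Comput.}, 43, 2014.
\bibitem{NL} S. Nowozin and C. H. Lampert. Global connectivity potentials for random field models. In \emph{CVPR}, 2009.
\bibitem{OZ} L. Orecchia and Z. A. Zhu. Flow-based algorithms for local graph clustering. In \emph{SODA}, 2014.
\bibitem{VGM} N. Veldt, D. F. Gleich, and M. W. Mahoney. A simple and strongly-local flow-based method for cut improvement. In \emph{ICML}, 2016.
\bibitem{VKG} N. Veldt, C. Klymko, and D. F. Gleich. Flow-based local graph clustering with better seed set inclusion. arXiv:1811.12280, 2018.
\bibitem{VKR} S. Vicente, V. Kolmogorov, and C. Rother. Graph cut based image segmentation with connectivity priors. In \emph{CVPR}, 2008.
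\end{thebibliography}
\end{document}
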